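# Online FWER control for dependent test statistics with randomized weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive online procedures charge each test level against an error budget, in proportion to a weight computed from the data. For dependent test statistics, Jankovic, Fischer and Brannath proposed consistent weights, which become deterministic as the sample size grows. We ask which weights make the budget alone sufficient for control of the familywise error rate (FWER), whatever rule sets the levels from the past weights. Consistency turns out to be neither necessary nor sufficient.

We use one bit per hypothesis, computed from a single random subsample that is drawn only with a prescribed probability. If each data set is i.i.d. and the $p$-values are valid at both sample sizes, every rule with budget $\alpha$ has FWER at most $\alpha+\sqrt{2\alpha I}+2I$, where $I$ is the expected sum of the sampling fractions. This holds in finite samples, for infinitely many hypotheses and under arbitrary dependence between data sets. It extends to discarding under a conservativeness condition.

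For one-sided $z$-tests with sample size $n$, we prove a converse among all weights that have a prescribed mean at the null boundary and a mean smaller by a fixed factor at effect $\Delta$. Suppose that the prescribed means are bounded away from one, that their sum $C$ diverges and that $n\Delta^2\to\infty$. Without randomization, the worst-case FWER tends to one, however fast $n$ grows. With randomization, we find the exact minimax limit and weights that attain it. The limit equals $\alpha$ if and only if $C=o(n\Delta^2)$.

## 1 Introduction

When hypotheses are tested one after another, the simplest way to control the FWER is to divide the overall level among them (Foster and Stine, 2008). The ADDIS principle of Tian and Ramdas (2021) is more economical. It charges only for those tests whose $p$-values look as if they came from the boundary of the null hypothesis. Any choice of levels is permitted, provided that the charges stay within a budget, so an analyst may even choose them by hand (Fischer et al., 2024a).

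This freedom rests on independence or on a known local dependence structure (Zrnic et al., 2021; Tian and Ramdas, 2021). Neither can be assumed when several groups analyze the same database. Jankovic et al. (2024) therefore replaced the ADDIS indicators by consistent weights, obtained for example from the low intensity bootstrap. They proved asymptotic control under arbitrary dependence for a fixed distribution, a fixed finite number of hypotheses and a fixed continuous rule. They left discarding and more general tests open.

The custodian of a database can enforce a budget, but can hardly certify that its users choose their levels continuously. We therefore ask: *which weights make the budget sufficient by itself?*

The answer is that the weights should be noisy. A bootstrap weight is an average over infinitely many resamples. If only one resample is drawn, the weight is no longer consistent, but it reveals little about the sampling error. Drawing the resample only with a small probability removes the restriction on the number of hypotheses. For i.i.d. samples and calibrated $p$-values, this gives finite-sample control for all rules that depend on the past weights, discarding included (Theorem 3.6). Averaging the resulting levels gives non-randomized procedures with a weaker bound (Theorem 3.10).

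For $z$-tests we then optimize over all weights that separate the null boundary from a given effect. As the sum of the nominal weights diverges, non-randomized weights fail completely (Theorem 4.2). For randomized weights we obtain the exact minimax error rate (Theorem 4.3).

The upper bounds use ideas from adaptive data analysis. Blanc (2023) showed that subsampling queries with few outcomes carry little information about an i.i.d. sample. Russo and Zou (2020), Rogers et al. (2016) and Zrnic and Jordan (2023) turn information or stability bounds into valid inference by comparison with a data-independent copy of the output, as we do. Dale et al. (2026) use subsampling to decorrelate the tests themselves, whereas our tests use the full samples. Our Gaussian limit is related to the central limit theorem of Dong et al. (2022), and the decoding step in our lower bound resembles the tracing statistic of Dwork et al. (2015). Non-uniformity after consistent selection is familiar from Leeb and Pötscher (2005). To our knowledge, the resulting ADDIS principle for arbitrary dependence and the minimax theory are new.

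Section 2 fixes the notation and recalls the existing procedures. Section 3 introduces the new weights and proves error control. Section 4 determines the worst-case error rates, and Section 5 discusses the results. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation and model set-up

We test a fixed sequence of $N\in\mathbb N\cup\{\infty\}$ hypotheses. Hypothesis $H_i$ has a data set $\mathcal X_i$ and a $p$-value $P_i=P_i(\mathcal X_i)$, and it is rejected if $P_i\le\alpha_i$. The joint law of $\mathcal X=(\mathcal X_i)_i$ is arbitrary. With $\mathcal H^0$ the index set of the true hypotheses,
$$\mathrm{FWER}=\mathbb P(P_i\le\alpha_i\text{ for some }i\in\mathcal H^0).$$

A *weight* $\xi_i\in[0,1]$ is computed from $\mathcal X_i$ and a random seed. The seeds are independent of each other and of $\mathcal X$. A weight is *non-randomized* if it ignores its seed. Each weight has a constant *nominal value* $c_i\in(0,1]$, and we write $C=\sum_i c_i$.

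**Definition 2.1 (Rule).** A *rule with budget* $\alpha\in(0,1)$ sets $\alpha_i=f_i(\xi_1,\dots,\xi_{i-1})$, where the $f_i\ge0$ are measurable and, for all values of the weights,
$$\sum_i\frac{\alpha_i}{c_i}\,\xi_i\le\alpha. \tag{1}$$

Taking $\xi_i=1$ shows that $\alpha_i\le\alpha c_i$. A rule given only for binary weights extends to $[0,1]$ by taking expectations over independent Bernoulli variables. The extension is affine in each argument and still satisfies (1).

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\mathrm{kl}(p,q)$ for the Kullback–Leibler divergence of $\mathrm{Ber}(p)$ from $\mathrm{Ber}(q)$. In the *normal model*, $\mathcal X_i$ consists of $n$ independent $\mathcal N(\mu_i,1)$ observations and $H_i$ is $\mu_i\le0$. There we put $Z_i=\sqrt n\,\overline X_i$, $\theta_i=\sqrt n\,\mu_i$ and $P_i=1-\Phi(Z_i)$. Joint normality across data sets is not assumed.

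### 2.2 Existing procedures

The ADDIS principle is (1) with $\xi_i=\mathbf 1\{\lambda_i<P_i\le\tau_i\}$ and $c_i=\tau_i-\lambda_i$. The choice $\tau_i<1$ is called discarding.

Jankovic et al. (2024) use (1) with $c_i=1-\lambda_i$. Their weights converge in probability to constants, which are at least $c_i$ for true hypotheses. Their two examples in the normal model are
$$\xi_i=(1-\lambda)\mathbf 1\{Z_i\le a_n\}\qquad\text{and}\qquad \xi_i=\Phi\{\Phi^{-1}(1-\lambda)-\sqrt{m/n}\,Z_i\}, \tag{2}$$
where $a_n,m\to\infty$, $a_n=o(\sqrt n)$ and $m=o(n)$. Their theorem is pointwise in the distribution and in the rule. The next example shows that it is not uniform.

**Example 2.2.** Let $N=3$, $\lambda<1/2$ and $\alpha\le1/2$. For a function $g$ with values in $[0,1]$, the levels
$$\alpha_1=0,\qquad \alpha_2=(1-\lambda)\alpha\,g(\xi_1),\qquad \alpha_3=(1-\lambda)\alpha\{1-g(\xi_1)\}$$
form a rule. For the first weight in (2), take the continuous function $g(x)=\min\{1,x/(1-\lambda)\}$ and $\theta_1=a_n$. For the second, take $g(x)=\mathbf 1\{x\ge(1-\lambda)/2\}$ and let $\theta_1$ be the value of $Z_1$ at which $g$ jumps.

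In both cases $g(\xi_1)=\mathbf 1\{Z_1\le\theta_1\}$. If $Z_3=-Z_2=Z_1-\theta_1$, then $\mathrm{FWER}=2(1-\lambda)\alpha>\alpha$ for every $n$.

## 3 Multiple testing with randomized weights

### 3.1 One-draw weights

**Definition 3.1 (One-draw weights).** Fix $0\le\lambda_i<\tau_i\le1$ and $\pi_i\in(0,1]$. With probability $\pi_i$, hypothesis $H_i$ is *audited*: we draw $m_i$ of its $n_i$ observations without replacement and compute a $p$-value $P_i^*$ from them. We set
$$\xi_i=\mathbf 1\{H_i\text{ is audited and }\lambda_i<P_i^*\le\tau_i\},\qquad c_i=\pi_i(\tau_i-\lambda_i).$$

Every hypothesis is still tested with its full sample. If $\mathcal X_i$ consists of several independent samples, such as a treatment and a control group, each is subsampled and $m_i/n_i$ denotes the largest sampling fraction.

For any binary weights, put $\bar\xi_i=\mathbb E(\xi_i\mid\mathcal X_i)$ and $q_i=\mathbb E\xi_i$. We call
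$$\sum_i\frac{\operatorname{var}(\bar\xi_i)}{q_i(1-q_i)}$$
their *leakage*. Terms with $q_i\in\{0,1\}$ are omitted here and below.

**Lemma 3.2.** *If the observations within each sample are i.i.d., one-draw weights have leakage at most $\sum_i\pi_im_i/n_i$.*

*Proof.* This is the variance bound of Hoeffding (1948) for U-statistics. Drop the index $i$. Let $S$ index the subsample, and let $\phi(X_S)$ be the indicator of $\lambda<P^*\le\tau$, averaged over the orderings within each sample. Write its orthogonal Hoeffding decomposition as $u+\sum_{\emptyset\ne T\subseteq S}\phi_T$, and put $U=\mathbb E\{\phi(X_S)\mid\mathcal X\}$. For an independent copy $S'$ of $S$,
$$\operatorname{var}(U)=\operatorname{cov}\{\phi(X_S),\phi(X_{S'})\}=\mathbb E\sum_{\emptyset\ne T\subseteq S\cap S'}\|\phi_T\|_2^2\le\frac mn\,u(1-u),$$
because a given non-empty $T$ lies in $S'$ with probability at most $m/n$. Since $\bar\xi=\pi U$ and $q=\pi u$, we get $\operatorname{var}(\bar\xi)\le\pi(m/n)\,q(1-q)$. ∎

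In particular, take $\pi_i=\min(1,K\gamma_i)$ with $\sum_i\gamma_i=1$, and $m_i/n_i=m/n$. The leakage is then at most $Km/n$, even when $N=\infty$.

### 3.2 Main result

We need one condition on the marginal distributions.

**Assumption 3.3.** For all $i\in\mathcal H^0$ and $x\in[0,c_i]$, we have $\mathbb P(P_i\le x)\le x\min\{1,\mathbb E\xi_i/c_i\}$.

**Remark 3.4.** For one-draw weights with $\tau_i=1$, the assumption holds whenever $P_i$ and $P_i^*$ are valid $p$-values. For discarding, let $F$ and $F^*$ be their distribution functions under the null hypothesis. It suffices that $F\le F^*$ and that $F^*(x)/x$ is non-decreasing, because then
$$F^*(\tau_i)-F^*(\lambda_i)\ge(\tau_i-\lambda_i)\frac{F^*(\tau_i)}{\tau_i}\ge(\tau_i-\lambda_i)\frac{F(x)}x\qquad(0<x\le\tau_i).$$
Both conditions hold in the normal model, where $F^*(x)=\Phi\{\Phi^{-1}(x)+\sqrt{m_i}\,\mu_i\}$ is convex for $\mu_i\le0$.

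Let $\xi_i'\sim\mathrm{Ber}(q_i)$ be independent of each other and of the data, and put $\alpha_i'=f_i(\xi_1',\dots,\xi_{i-1}')$.

**Lemma 3.5.** *For binary weights satisfying Assumption 3.3,*
$$\sum_{i\in\mathcal H^0}\mathbb P(P_i\le\alpha_i')\le\sum_{i\in\mathcal H^0}\frac{q_i}{c_i}\,\mathbb E\alpha_i'\le\alpha.$$

*Proof.* The level $\alpha_i'\le c_i$ is independent of $P_i$, which gives the first inequality. It is also independent of $\xi_i'$, so $q_i\mathbb E\alpha_i'=\mathbb E(\alpha_i'\xi_i')$. Now apply (1). ∎

**Theorem 3.6.** *Let the weights be binary, satisfy Assumption 3.3 and have leakage at most $I$. For every rule with budget $\alpha$, every $N\le\infty$ and every dependence structure, either $\mathrm{FWER}\le\alpha$ or $\mathrm{kl}(\mathrm{FWER},\alpha)\le I$. In particular,*
$$\mathrm{FWER}\le\alpha+\sqrt{2\alpha I}+2I.$$
*If $I<\alpha/2$, every rule with budget $\alpha-\sqrt{2\alpha I}$ has $\mathrm{FWER}\le\alpha$.*

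*Proof.* By monotone convergence we may assume $N<\infty$. Given $\mathcal X$, the weights are independent $\mathrm{Ber}(\bar\xi_i)$ variables. Hence the divergence of the law of $(\mathcal X,\xi)$ from that of $(\mathcal X,\xi')$ is
$$\sum_i\mathbb E\,\mathrm{kl}(\bar\xi_i,q_i)\le\sum_i\frac{\mathbb E(\bar\xi_i-q_i)^2}{q_i(1-q_i)}\le I. \tag{3}$$
A false rejection has probability $p=\mathrm{FWER}$ under the first law. By Lemma 3.5 it has probability $p'\le\alpha$ under the second. If $p>\alpha$, the data processing inequality gives
$$I\ge\mathrm{kl}(p,p')\ge\mathrm{kl}(p,\alpha)=\int_\alpha^p\frac{p-x}{x(1-x)}\,dx\ge\frac{(p-\alpha)^2}{2p}.$$
Solving for $p$ gives the explicit bound. For the last claim, use the same inequality with $\alpha_0=\alpha-\sqrt{2\alpha I}$ in place of $\alpha$. The function $(p-\alpha_0)^2/(2p)$ increases strictly for $p\ge\alpha_0$ and equals $I$ at $p=\alpha$. ∎

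**Remark 3.7.** If each weight is the average of $B$ independent draws, the same proof gives the theorem with $BI$ in place of $I$. The bootstrap weight in (2) corresponds to $B=\infty$.

**Remark 3.8 (Closed procedures).** If every $f_i$ is non-increasing in each argument, the weight of a rejected hypothesis may be replaced by zero, in the spirit of Fischer et al. (2024b). Until the first false rejection, the levels are then at most those obtained from the weights $\xi_j\mathbf 1\{j\in\mathcal H^0\}$. Theorem 3.6 applies to these weights.

### 3.3 Test procedures based on one-draw weights

With $\pi_i=1$, Theorem 3.6 covers ADDIS-Spending and the ADDIS-Graph, run with $P_i^*$ in their indicators. The next example shows that rare audits suffice for adaptation.

**Example 3.9 (Audited spending).** Consider the normal model with constant $0<\lambda<\tau<1$ and $m_i=m$. Let $\sum_i\gamma_i=1$ with $0<\gamma_i\le1/K$, and put $\pi_i=K\gamma_i$ and $\delta=1/\{K(\tau-\lambda)\}$. For a continuous non-increasing probability density $h$ on $[0,\infty)$, set
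$$T_i=\delta\sum_{j<i}\xi_j,\qquad \alpha_i=\frac{\alpha\gamma_i}{\delta}\int_{T_i}^{T_i+\delta}h(t)\,dt.$$
Since $\gamma_i/c_i=\delta$, the sum in (1) telescopes to at most $\alpha$.

Suppose that each $\mu_i$ is zero or satisfies $|\mu_i|\ge\Delta$, for a fixed $\Delta>0$. Let $K,m\to\infty$ with $Km/n\to0$, where $N$ and $\gamma$ may vary with $n$. Then
$$\sup_i\Big|\frac{\alpha_i}{\alpha\gamma_i}-h(t_i)\Big|\to0\ \text{ in probability},\qquad t_i=\sum_{j<i}\gamma_j\mathbf 1\{\mu_j=0\}.$$
The levels thus match those of an oracle that pays only for the hypotheses on the null boundary.

To see this, note that $\delta q_j=\gamma_j$ if $\mu_j=0$, and that $\delta q_j=o(\gamma_j)$ uniformly otherwise. Also $\sum_j\operatorname{var}(\delta\xi_j')\le\delta^2K\to0$. Kolmogorov's maximal inequality proves the claim for $\xi'$. By (3) and Pinsker's inequality it carries over to $\xi$.

### 3.4 Averaged procedures

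The randomization can be removed by testing at the averaged levels $\bar\alpha_i=\mathbb E(\alpha_i\mid\mathcal X)$. These are the multi-affine extensions of the $f_i$, evaluated at $\bar\xi_1,\dots,\bar\xi_{i-1}$.

**Theorem 3.10.** *Under the assumptions of Theorem 3.6, let $C_1=\max(1,C)$ be finite. For every rule with budget $\alpha$, the averaged levels satisfy*
$$\mathrm{FWER}\le\alpha+(1+2\alpha)(C_1I)^{1/3}.$$

**Example 3.11 (Continuous ADDIS-Graph).** Let $(\gamma_i)$ and each row $(g_{j,i})_{i>j}$ be non-negative with sum at most one. As in Fischer et al. (2023), put
$$\frac{\alpha_i}{c_i}=\alpha\gamma_i+\sum_{j<i}g_{j,i}(1-\xi_j)\frac{\alpha_j}{c_j}.$$
Summing over $i\le k$ gives (1). The levels are multi-affine, so averaging simply replaces $\xi_j$ by $\bar\xi_j$.

In the normal model, we may replace the subsample statistic by $\rho Z_i+\sqrt{1-\rho^2}\,\varepsilon_i$, with $\rho=\sqrt{m/n}<1$ and a standard normal seed $\varepsilon_i$. This has the same conditional law given $Z_i$. So $q_i$ is unchanged and the leakage does not increase. We obtain
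$$\bar\xi_i=\pi_i\left[\Phi\Big\{\frac{\Phi^{-1}(1-\lambda_i)-\rho Z_i}{\sqrt{1-\rho^2}}\Big\}-\Phi\Big\{\frac{\Phi^{-1}(1-\tau_i)-\rho Z_i}{\sqrt{1-\rho^2}}\Big\}\right].$$
For $\pi_i=\tau_i=1$ this is the continuous Adaptive-Graph of Jankovic et al. (2024), up to the factor $\sqrt{1-\rho^2}$. For $\tau_i<1$ it adds discarding. Asymptotic control holds uniformly whenever $(\sum_i\pi_i)^2m/n\to0$.

## 4 Worst-case error rates

### 4.1 General set-up

We now ask how well any weights can do. We work in the normal model and let $N$, the $c_i$, the weights and an effect size $\Delta>0$ depend on $n$. Put $A=\sqrt n\,\Delta$, and write $\mathbb E_\theta$ for expectation when $\theta_i=\theta$. Constant weights are safe but do not adapt, so we require some sensitivity to the effect.

**Definition 4.1 (Separating weights).** Fix $\kappa\in(0,1)$. The weights are *separating* if
$$\sup_i|\mathbb E_0\xi_i/c_i-1|\to0\qquad\text{and}\qquad\limsup_{n\to\infty}\,\sup_i\mathbb E_A\xi_i/c_i\le\kappa.$$

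For fixed $\Delta$, both weights in (2) are separating. Let $W_n$ be the supremum of the FWER over all rules with budget $\alpha$, all means and all joint laws of the data sets.

### 4.2 Non-randomized weights

**Theorem 4.2.** *If the weights are separating and non-randomized and $C\to\infty$, then $W_n\to1$.*

For the weights (2), it suffices that $N\to\infty$, however slowly. In contrast, one-draw weights give $\limsup W_n\le\alpha$ as long as $\sum_i\pi_i\,m/n\to0$. Theorem 3.10 is compatible with this result, since it covers only multi-affine rules.

### 4.3 Randomized weights

Define
$$s_i=\frac2A\big(\arcsin\sqrt{c_i}-\arcsin\sqrt{\kappa c_i}\big),\qquad J_n=\sum_is_i^2.$$
Elementary bounds on the arcsine give
$$2(1-\sqrt\kappa)\sqrt{c_i}/A\le s_i\le4\sqrt{c_i}/A, \tag{4}$$
so $J_n$ is of order $C/(n\Delta^2)$. The *arcsine weights* are Bernoulli variables with conditional mean $\psi_i(Z_i)$, where
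$$\psi_i(z)=\sin^2\!\Big[\arcsin\sqrt{c_i}-\frac{s_i}2\min\{\max(z,0),A\}\Big].$$
Their mean moves from $c_i$ to $\kappa c_i$ with constant Fisher information $s_i^2$.

For $0\le J<\infty$, let
$$\Psi(\alpha,J)=\sup\ \mathbb E\,\Phi\{\Phi^{-1}(p)+\sqrt{JV}\}.$$
The supremum is over random pairs $(p,V)$ with $p\in[0,1]$, $\mathbb Ep\le\alpha$ and $V\le_{\rm cx}\chi_1^2$. The last condition means that $\mathbb Eg(V)\le\mathbb Eg(\chi_1^2)$ for all convex $g$. We put $\Psi(\alpha,\infty)=1$.

The function $\Psi$ is continuous in $J$, because $\mathbb E\sqrt V\le1$. It satisfies
$$\Phi\{\Phi^{-1}(\alpha)+\sqrt J\}\le\Psi(\alpha,J)\le\alpha+\sqrt{\alpha J}+J. \tag{5}$$
Constant $p$ and $V$ give the lower bound. For the upper bound, $\mathrm{kl}[\Phi\{\Phi^{-1}(p)+x\},p]\le x^2/2$ by data processing. Now use the convexity of $\mathrm{kl}$ and the last step in the proof of Theorem 3.6, with $I=J/2$.

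**Theorem 4.3.** *Suppose that $A\to\infty$, $C\to\infty$, $c_i\le\bar c$ for a fixed $\bar c<1$, and $J_n\to J\in[0,\infty]$.*

*(a) All separating weights satisfy $\liminf W_n\ge\Psi(\alpha,J)$.*

*(b) The arcsine weights are separating and satisfy $W_n\to\Psi(\alpha,J)$.*

Combining this with (4) and (5), and passing to subsequences, gives the following.

**Corollary 4.4.** *Suppose that $A\to\infty$, $C\to\infty$ and $c_i\le\bar c<1$. Separating weights with $W_n\to\alpha$ exist if and only if $C=o(n\Delta^2)$. If $C/(n\Delta^2)\to\infty$, then $W_n\to1$ for all separating weights.*

With a constant nominal value $1-\lambda$, the budget can therefore protect $o(n\Delta^2)$ hypotheses and no more. Longer streams require small nominal values, which is what rare audits provide.

One-draw weights attain the optimal order when $\Delta\le1$. Take $\lambda=1-\bar c$, $\tau=1$, $\pi_i=c_i/\bar c$ and $m=\lceil m_0/\Delta^2\rceil$. For a large constant $m_0$ these weights are separating, and their leakage is $O\{C/(n\Delta^2)\}$.

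## 5 Discussion

Under arbitrary dependence, the budget protects all rules when the weights carry little information about the sampling error. Convergence to constants does not ensure this, and it is not needed. Subsampling ensures it for general tests and accommodates discarding.

The guarantee requires large samples. For $\alpha=0.05$ and $I=10^{-3}$, exact control in Theorem 3.6 leaves a budget of $0.04$. Theorem 4.3 shows that, asymptotically, a loss of order $\sqrt{C/(n\Delta^2)}$ cannot be avoided if all rules are to be covered. We have not studied finite-sample power by simulation.

The lower bounds use specially constructed rules and joint laws. They do not show that the particular procedures of Jankovic et al. (2024) fail, and further structure in the data may permit more. Our rules see earlier rejections only in the monotone way of Remark 3.8, and the hypotheses and nominal values are fixed in advance. It would be useful to relax these restrictions and to find the optimal dependence on $C$ in Theorem 3.10.

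## Appendix

### Deferred proofs and derivations

**Proof of Theorem 3.10.** We may assume that $N<\infty$ and $0<C_1I<1$. (If $I=0$, the averaged levels are constant and the argument below simplifies.) Put
$$S=\sum_i\frac{(\bar\xi_i-q_i)^2}{q_i(1-q_i)},$$
so that $\mathbb ES\le I$. Given $\mathcal X$, let $L$ be the likelihood ratio of $\xi$ with respect to $\xi'$, evaluated at $\xi'$. By independence, $\mathbb E\{(L-1)^2\mid\mathcal X\}\le e^S-1$. Put $a_i=\mathbb E\alpha_i'$. Since $\alpha_i'\le\alpha c_i$, the Cauchy–Schwarz inequality gives
$$\bar\alpha_i-a_i=\mathbb E\{(L-1)\alpha_i'\mid\mathcal X\}\le\sqrt{(e^S-1)\alpha c_ia_i}.$$

Let $s=(I^2/C_1)^{1/3}\le1$, so that $e^s-1\le2s$. On $\{S\le s\}$, the level $\bar\alpha_i$ is at most the constant $\min\{\alpha c_i,\ a_i+\sqrt{2s\alpha c_ia_i}\}$. Put $r_i=\min(1,q_i/c_i)$. Lemma 3.5 gives $\sum_{i\in\mathcal H^0}r_ia_i\le\alpha$. By Markov's inequality, Assumption 3.3 and Cauchy–Schwarz,
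$$\mathrm{FWER}\le\frac Is+\sum_{i\in\mathcal H^0}r_i\big(a_i+\sqrt{2s\alpha c_ia_i}\big)\le\frac Is+\alpha+\alpha\sqrt{2sC_1}.$$
Both $I/s$ and $\sqrt{sC_1}$ equal $(C_1I)^{1/3}$. ∎

Both lower bounds have the same structure. The first hypotheses, called probes, are tested at level zero, and their weights reveal something about a latent variable $\omega$. The rule then spends its budget on true hypotheses whose rejection events are favoured by that information.

**Lemma A.1.** *Let the weights be separating and let $0<\alpha'<\alpha$. Let $\omega$ be a random element and $(B_y)_{y\in\mathcal Y}$ finitely many events determined by $\omega$, with $\mathbb P(B_y)\le\alpha'$. None of these depends on $n$. For each $n$, suppose that we are given:*

- *a finite $\ell$, with $\sum_{i>\ell}c_i\to\infty$;*
- *a joint law of $(\omega,\mathcal X_1,\dots,\mathcal X_\ell)$ in which each $\mathcal X_i$ is a normal sample;*
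- *a function $\hat y$ of $\xi_1,\dots,\xi_\ell$ with values in $\mathcal Y$.*

*Then $\liminf W_n\ge\liminf\mathbb P(B_{\hat y})$. The means of the probes and the function $\hat y$ may be randomized independently of $\omega$ and the seeds.*

*Proof.* The last statement follows by fixing values that do at least as well as the average.

Choose disjoint finite sets $\mathcal G_y$ of indices above $\ell$ with $C_y=\sum_{i\in\mathcal G_y}c_i\to\infty$. Set $\mu_i=0$ for $i>\ell$, and put $a_i=\alpha'c_i/C_y$ for $i\in\mathcal G_y$. Using an independent uniform variable, enlarge $B_y$ to an event of probability $\alpha'$ and partition it into events $E_i$, $i\in\mathcal G_y$, with $\mathbb P(E_i)=a_i$.

Given all variables constructed so far, draw the remaining data sets independently. For $i\in\mathcal G_y$, use the null law conditioned on $P_i\le a_i$ if $E_i$ occurs, and conditioned on $P_i>a_i$ otherwise. For all other $i>\ell$, use the null law. Every data set then has the correct marginal law.

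The rule uses level zero outside $\mathcal G_{\hat y}$. For $i\in\mathcal G_y$ with $y=\hat y$, it uses $\alpha_i=a_i$ if
$$\frac{\alpha'}{C_y}\Big(1+\sum_{j\in\mathcal G_y,\,j<i}\xi_j\Big)\le\alpha, \tag{6}$$
and zero otherwise. This satisfies (1).

On $\{\hat y=y\}\cap E_i$, the weights in (6) are conditionally independent and lie in $[0,1]$. Their conditional means are at most $\mathbb E_0\xi_j/(1-a_j)=\{1+o(1)\}c_j$. Their sum therefore has mean and variance at most $\{1+o(1)\}C_y$. By Chebyshev's inequality, (6) holds with conditional probability $1-o(1)$, uniformly in $i$. In that case the true hypothesis $H_i$ is rejected. ∎

**Proof of Theorem 4.2.** For large $n$ we have $\mathbb E_0\xi_i-\mathbb E_A\xi_i\ge d_i:=(1-\kappa)c_i/2$ for all $i$. Writing both expectations as tail integrals, we find $t_i$ with
$$\mathbb P_0(\xi_i>t_i)-\mathbb P_A(\xi_i>t_i)\ge d_i.$$
Let $D_i=\mathbf 1\{\xi_i>t_i\}$, which is a function of $\mathcal X_i$. By continuity, there is $\theta_i\in[0,A]$ at which $p_i=\mathbb P_{\theta_i}(D_i=1)$ satisfies $e_i:=\min(p_i,1-p_i)\ge d_i/2$.

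Fix $M>1/\alpha$. Let $\omega$ be uniform on $\{1,\dots,M\}$, and put $B_y=\{\omega=y\}$. Split an initial segment of the indices into $M$ finite blocks, such that $\sum c_i$ diverges on each block and on the remainder. Given $\omega$, draw the $D_i$ independently, with success probability
$$p_i+e_i(\mathbf 1\{\omega=y\}-1/M)\qquad\text{for }i\text{ in block }y.$$
Then draw $\mathcal X_i$ from $\mathbb P_{\theta_i}$ conditioned on $D_i$. These success probabilities average to $p_i$, so the marginal laws are correct.

The conditional variance of $D_i$ is at most $2e_i$. Hence, with sums taken over block $y$,
$$\frac{\sum_i(D_i-p_i)}{\sum_ie_i}-(\mathbf 1\{\omega=y\}-1/M)\to0\quad\text{in probability}.$$
The block $\hat y$ with the largest ratio equals $\omega$ with probability tending to one. Lemma A.1 completes the proof. ∎

For Theorem 4.3(a), we first solve the problem for a Gaussian channel. We then show that all separating weights can be made to imitate this channel.

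**Lemma A.2.** *Let $0<J'<\infty$, $\eta>0$, $\mathbb Ep<\alpha'$ and $V\le_{\rm cx}\chi_1^2$. There exist:*

- *an integer $d$ and a vector $\omega=(p,V,G_1,\dots,G_d)$ in which each $G_k$ is standard normal;*
- *finitely many events $B_y$ determined by $\omega$, with $\mathbb P(B_y)\le\alpha'$;*
- *a map $g$ from $\mathbb R^d$ to their index set that is locally constant outside a Lebesgue null set.*

*With $Y=\sqrt{J'/d}\,G+\varepsilon$ and an independent $\varepsilon\sim\mathcal N(0,\mathrm{Id})$, they satisfy*
$$\mathbb P(B_{g(Y)})\ge\mathbb E\,\Phi\{\Phi^{-1}(p)+\sqrt{J'V}\}-\eta.$$

*Proof.* By Strassen (1965), the relation $V\le_{\rm cx}\chi_1^2$ yields a coupling with $Q\sim\chi_1^2$ and $\mathbb E(Q\mid V)=V$. In particular, $V>0$ almost surely. Given $(p,V)$, let $G_1,G_2,\dots$ be i.i.d. copies of $\pm\sqrt Q$, with a fair sign and with $Q$ drawn from its conditional law given $V$. Each $G_k$ is standard normal, with conditional mean $0$ and conditional variance $V$.

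For $y\in\mathbb R^d$, put
$$B_y=\Big\{\sum_{k\le d}G_ky_k>\sqrt{dV}\,\Phi^{-1}(1-p)\Big\}.$$
Suppose that $d\to\infty$, $|y|^2/d\to1$ and $\max_ky_k^2/d\to0$. Lindeberg's theorem, applied given $(p,V)$, shows that $\mathbb P(B_y)\to\mathbb Ep<\alpha'$. Hence there is $\delta>0$ such that, for all large $d$, we have $\mathbb P(B_y)\le\alpha'$ on the bounded open set
$$\mathcal T_d=\big\{y:\ \big||y|^2/d-1\big|<\delta,\ \max_ky_k^2<\delta d\big\}.$$

Since $\mathbb E|Y-\varepsilon|^2=J'$, we have $\mathbb P(Y\in\mathcal T_d)\to1$. Given $(p,V)$, the law of large numbers shows that
$$\frac{\sum_kG_kY_k}{\sqrt{dV}}=\sqrt{J'}\,\frac{\sum_kG_k^2}{d\sqrt V}+\frac{\sum_kG_k\varepsilon_k}{\sqrt{dV}}$$
converges in distribution to $\mathcal N(\sqrt{J'V},1)$. Thus $\mathbb P(B_Y\cap\{Y\in\mathcal T_d\})$ tends to $\mathbb E\,\Phi\{\Phi^{-1}(p)+\sqrt{J'V}\}$.

Fix a large $d$. Let $g$ round its argument to a cubic grid. If the result lies outside $\mathcal T_d$, let $g$ return an extra symbol whose event is empty. The inequality defining $B_y$ is strict and $\mathcal T_d$ is open. Fatou's lemma therefore gives the claim for a sufficiently fine grid. ∎

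**Lemma A.3.** *Let the weights be separating, with $A\to\infty$ and $c_i\le\bar c<1$. Fix $R\ge1$ and $b\in(0,1)$. For large $n$ and every $i$, one can choose a number $u_i\in[\kappa c_i,c_i]$, a possibly random $\theta_i$, a way of generating $\mathcal X_i$ from $\theta_i$ and an input $x\in\mathbb R$, and a randomized bit $D_i$ computed from $\xi_i$, with two properties.*

*(i) If $x$ is standard normal and independent of $\theta_i$, then given $\theta_i$ the data set $\mathcal X_i$ is a normal sample with mean $\theta_i/\sqrt n$.*

*(ii) Uniformly in $i$ and $|x|\le R$,*
$$\mathbb P(D_i=1\mid x)=u_i-b\,s_i\sqrt{u_i(1-u_i)}\,\{x+o(1)\}.$$

*Proof.* We drop the index $i$, except in $u_i$. Implicit constants depend only on $R,b,\kappa,\bar c$. We generate $Z$ and complete it to a sample with independent normal residuals. By sufficiency, $\psi(z)=\mathbb E(\xi\mid Z=z)$ does not depend on $\theta$. Put
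$$u(\theta)=\int\psi(\theta+z)\varphi(z)\,dz,\qquad r(\theta)=\int|\psi(\theta+z)-u(\theta)|\,\varphi(z)\,dz.$$

Fix $b'\in(b,1)$. Choose $\kappa<\kappa_1<\kappa_2<1$ such that
$$2\arcsin\sqrt{\kappa_2c}-2\arcsin\sqrt{\kappa_1c}\ge b'As\qquad\text{for all }c\le\bar c.$$
This is possible by (4), since the arcsine is Lipschitz on $[0,\sqrt{\bar c}]$. For large $n$, we have $u(0)>\kappa_2c$ and $u(A)<\kappa_1c$. So there is an interval $\Theta\subseteq[0,A]$ over which the continuous function $u$ passes from $\kappa_2c$ to $\kappa_1c$ while staying between these values.

We show that, uniformly for $|x|\le R$,
$$\mathbb E(\xi\mid x)=u_i-\beta\{x+o(1)\}\qquad\text{for some }\beta\ge b\,s\sqrt{u_i(1-u_i)}. \tag{7}$$

*Case 1: $r(\theta)\ge8Rc/A$ for some $\theta\in\Theta$.* Use this $\theta$ and put $u_i=u(\theta)$. Let $\sigma(z)=\operatorname{sign}\{\psi(\theta+z)-u_i\}$ and $\tilde\sigma=(\sigma-\int\sigma\varphi)/2$. Then
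$$|\tilde\sigma|\le1,\qquad\int\tilde\sigma\varphi=0,\qquad\int\tilde\sigma(z)\psi(\theta+z)\varphi(z)\,dz=r(\theta)/2.$$
Given $x$, draw $Z-\theta$ from the density $\varphi(z)[1-x\mathbf 1\{|x|\le R\}\tilde\sigma(z)/R]$. This averages to $\varphi$, so (i) holds. Moreover, (7) holds without an error term, with $\beta=r(\theta)/(2R)\ge4c/A\ge s\sqrt{u_i}$.

*Case 2: $r<8Rc/A$ on $\Theta$.* Then
$$\int_{-R}^R|\psi(\theta+z)-u(\theta)|\,dz=O(c/A)\qquad(\theta\in\Theta). \tag{8}$$
If two points of $\Theta$ are at distance at most one, their windows in (8) overlap in a set of length at least one. So $u$ differs between them by $O(c/A)$. It follows that the length of $\Theta$ is at least a constant times $A$.

Cut $\Theta$ into pieces of equal length $h\in[\sqrt A,2\sqrt A]$. On some piece $[t,t+h]$, the function $2\arcsin\sqrt u$ falls by at least $b'sh$. Draw $\theta$ uniformly from this piece and set $Z=\theta+x$, so that (i) holds. Define
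$$u_i=\frac1h\int_t^{t+h}\psi,\qquad\beta=\frac{u(t)-u(t+h)}h.$$
Applying (8) on unit intervals shows that $u=u_i+O(c/\sqrt A)=u_i\{1+o(1)\}$ on the piece. In particular, $u_i\in[\kappa c,c]$ for large $n$. The mean value theorem gives $\beta\ge\{b'-o(1)\}s\sqrt{u_i(1-u_i)}$, which is at least a constant times $c/A$. Using (8) at the two endpoints,
$$\mathbb E(\xi\mid x)-u_i=\frac1h\int_0^x\{\psi(t+h+z)-\psi(t+z)\}\,dz=-\beta x+O\Big(\frac c{Ah}\Big).$$
This proves (7).

In both cases, draw $D\sim\mathrm{Ber}(\xi)$ with probability $b\,s\sqrt{u_i(1-u_i)}/\beta$, and draw $D\sim\mathrm{Ber}(u_i)$ otherwise. This gives (ii). ∎

**Proof of Theorem 4.3(a).** If $J=0$, apply Lemma A.1 with $\ell=0$ and a single event of probability $\alpha'$, and let $\alpha'\uparrow\alpha$.

Otherwise, fix a finite $J'\in(0,J)$ and $b<1$ with $b^2J>J'$. Take $(p,V)$ with $\mathbb Ep<\alpha'<\alpha$ and $V\le_{\rm cx}\chi_1^2$, and take the objects of Lemma A.2. Since $\sup_is_i\to0$, there are $d$ consecutive finite blocks of indices, starting at $1$, on each of which $b^2\sum s_i^2\to J'/d$. On the remaining indices, $\sum s_i^2$ stays bounded away from zero. By (4), their nominal values have a diverging sum.

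Generate the probes in block $k$ by Lemma A.3 with input $x=G_k$, independently given $\omega$. Put
$$Y_k^{(n)}=-\sqrt{d/J'}\sum_{i\in\text{block }k}b\,s_i\,\frac{D_i-u_i}{\sqrt{u_i(1-u_i)}}.$$
Condition on $\omega$, and suppose that $\max_k|G_k|\le R$. The summands are independent and, by (4), uniformly $O(1/A)$. By Lemma A.3(ii), the mean of $Y_k^{(n)}$ tends to $\sqrt{J'/d}\,G_k$ and its variance tends to one. Lindeberg's theorem shows that $Y^{(n)}$ converges to $Y$ in conditional distribution. Lemma A.1 with $\hat y=g(Y^{(n)})$ now gives
$$\liminf W_n\ge\mathbb E\,\Phi\{\Phi^{-1}(p)+\sqrt{J'V}\}-\eta-\mathbb P(\max_k|G_k|>R).$$

Let $R\to\infty$, then $\eta\to0$, and then $J'\uparrow J$. A pair with $\mathbb Ep=\alpha$ is handled by replacing $p$ with $tp$ and letting $t\uparrow1$. Taking the supremum over $(p,V)$ proves (a). ∎

**Proof of Theorem 4.3(b).** The function $\psi_i$ takes values in $[\kappa c_i,c_i]$ and satisfies, almost everywhere,
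$$|\psi_i'|\le s_i\sqrt{\psi_i(1-\psi_i)}\le4c_i/A. \tag{9}$$
Since $\psi_i(0)=c_i$ and $\psi_i(A)=\kappa c_i$, the weights are separating. By (a), it remains to prove the upper bound for $J<\infty$, in which case $C=O(A^2)$. All estimates below are uniform in the rule, the means and the joint law. They are also uniform in the number of hypotheses considered, which we may therefore take to be finite.

Put $e_i=Z_i-\theta_i$ and
$$p_i=\psi_i(\theta_i),\qquad\tilde p_i=\psi_i(\theta_i+e_i\mathbf 1\{|e_i|\le\sqrt A\}).$$
Let $\mathbb Q=\bigotimes_i\mathrm{Ber}(p_i)$ and $\tilde{\mathbb Q}=\bigotimes_i\mathrm{Ber}(\tilde p_i)$. Given the data, let $\mathcal R$ be the set of weight sequences that lead to a false rejection, and put $p=\mathbb Q(\mathcal R)$.

The law $\mathbb Q$ does not depend on the data, and $p_i=c_i$ for true hypotheses. The proof of Lemma 3.5 thus gives $\mathbb Ep\le\alpha$. The truncation changes the conditional law of the weights by at most $\sum_ic_i\mathbf 1\{|e_i|>\sqrt A\}$ in total variation. Hence
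$$\mathrm{FWER}\le\mathbb E\,\tilde{\mathbb Q}(\mathcal R)+2Ce^{-A/2}=\mathbb E\,\tilde{\mathbb Q}(\mathcal R)+o(1).$$

By (9), $\tilde p_i=p_i\{1+O(A^{-1/2})\}$ and
$$v:=\sum_i\frac{(\tilde p_i-p_i)^2}{p_i(1-p_i)}\le\{1+o(1)\}J_nV,\qquad\text{where }V=\frac1{J_n}\sum_is_i^2e_i^2.$$
Each $e_i$ is standard normal, so Jensen's inequality gives $V\le_{\rm cx}\chi_1^2$, whatever the dependence.

We claim that for each fixed $M$, uniformly over data with $v\le M$,
$$\tilde{\mathbb Q}(\mathcal R)\le\Phi\{\Phi^{-1}(p)+\sqrt v\}+o(1). \tag{10}$$
By compactness, it suffices to consider sequences along which $v\to v_0$ and $p\to p_0$. The likelihood ratio of $\tilde{\mathbb Q}$ to $\mathbb Q$ is
$$L=\prod_i(1+w_i),\qquad w_i=\frac{(\tilde p_i-p_i)(\xi_i-p_i)}{p_i(1-p_i)}.$$
Under $\mathbb Q$, the $w_i$ are independent, centred and uniformly $O(A^{-1/2})$, with total variance $v$. Thus $\sum_iw_i$ converges in distribution to $\mathcal N(0,v_0)$, and $\sum_iw_i^2\to v_0$ in probability. Consequently $\log L$ converges in distribution to $\mathcal N(-v_0/2,v_0)$.

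For every $t>0$,
$$\tilde{\mathbb Q}(\mathcal R)\le tp+1-\mathbb E_{\mathbb Q}\min(L,t).$$
We pass to the limit and minimize over $t$. By the Neyman–Pearson lemma for a normal shift, the resulting bound is $\Phi\{\Phi^{-1}(p_0)+\sqrt{v_0}\}$. This proves (10).

Taking expectations in (10) and applying Markov's inequality to $v$, we obtain
$$\mathrm{FWER}\le\Psi\big(\alpha,\{1+o(1)\}J_n\big)+\{J+o(1)\}/M+o(1).$$
Let $n\to\infty$ and then $M\to\infty$. ∎
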